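# What Does GLISTER Learn? The Implicit Bias of Validation-based Data Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

GLISTER-Online trains on subsets of a large training set, reselected periodically so as to reduce the loss on a small validation set. Its guarantees concern that loss, but many classifiers fit a small validation set. We determine which one it finds under the logistic loss with small learning rates.

If the training labels are noisy, the iterates approach the **maximum-margin classifier of the validation set alone**, although every gradient step is taken on training examples. For $n$ examples on the sphere in $\mathbb R^d$ with noise rate $p$, the limiting angle between the two is $\tilde O(d/(pn))$. This holds for exact, greedy and Taylor-approximate selection, and for every reselection interval.

With infinitely many clean labels from a unit vector $\beta$, the continuous-time limit is different. It maximizes the validation margin over the unit ball centered at $\beta$. When the validation set is much smaller than $d$, these two limits have test error about $1/2$ and $1/4$, while random selection is consistent. We also prove a weaker form of the first result for homogeneous networks.

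## 1 Introduction

A common response to abundant but unreliable data is to keep a small trusted sample and let it decide which examples to train on. GLISTER (Killamsetty et al. 2021) does this by repeatedly selecting $k$ training examples whose gradient step most reduces the validation loss. The intention is that the validation set removes bad labels and the training set supplies the information. Whether this happens depends on which of the many good fits to the validation set is reached. We ask three questions.

**Question 1:** Which classifier does GLISTER-Online approach when the training labels are noisy?

**Question 2:** Does the answer change when they are clean?

**Question 3:** How much of the answer extends to nonlinear models?

### 1.1 Background and Related Work

**Guarantees for Validation-based Selection:** Killamsetty et al. (2021) bound the validation loss, assuming that the subset gradients are aligned with the validation gradient. Ren et al. (2018) and Shu et al. (2019) study convergence of related reweighting schemes to stationary points. These results do not identify the classifier.

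The closest analysis of the dynamics is by Zhang et al. (2025). For wide networks with squared loss and a kernel whose sign separates the classes, they show that meta-reweighting filters noisy labels until the validation residual becomes small. Their guarantee ends there, whereas our subject is the behavior after the validation set has been fit. Other weaknesses of short-horizon methods are known: Ivanova and Ablin (2023) show that the weights can become very sparse, and Das et al. (2026) give a quadratic example on which one-step lookahead fails.

**Implicit Bias:** Gradient descent on separable data converges in direction to the maximum-margin classifier of the *training* set (Soudry et al. 2018), with an analogue for homogeneous networks (Lyu and Li 2020). Fixed importance weights do not change the linear limit (Xu, Ye, and Ruan 2021). Zhai et al. (2023) prove results of this kind for dynamic weights with positive limits. GLISTER's weights are zero or one and can switch forever, so those results do not apply.

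We borrow the perceptron bound on the growth of the norm (Novikoff 1962), and the method of comparing a smoothed margin with that norm (Lyu and Li 2020; Ji and Telgarsky 2020).

### 1.2 Our Contribution

To our knowledge, these are the first results that identify the implicit bias of validation-based selection.

- For any separable validation set, GLISTER-Online ends within an angle $\delta$ of its maximum-margin classifier, where $\delta<\pi/2$ depends only on the training set. The bound is tight (Theorem 1).
- Label noise makes $\delta=\tilde O(d/(pn))$, and the effect appears in polynomial time (Theorem 2). More training data thus tie the output *more* closely to the classifier that ignores them.
- We find the exact limit for an infinite clean training set (Theorem 3).
- For homogeneous networks, the limiting predictions essentially agree with a tangent-kernel classifier built from validation examples only (Theorem 4).

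## 2 Problem Formulation

**Notation:** The training set $\mathcal U$ has $n$ examples and the validation set $\mathcal V$ has $m$. An example $(x,y)$, with $y=\pm1$, is represented by $z=yx\in\mathbb R^d$, where $d\ge2$ and $\|z\|\le1$. Let $\ell(t)=\log(1+e^{-t})$, $\sigma(t)=1/(1+e^{-t})$ and $t_+=\max(t,0)$.

The validation loss is $L_V(\theta)=\sum_{j\in\mathcal V}\ell(\theta^\top z_j)$. The negative gradient of training example $i$ is $g_i(\theta)=\sigma(-\theta^\top z_i)z_i$. Write $-\nabla L_V=Zq$, where

$$Z=\sum_{j\in\mathcal V}\sigma(-\theta^\top z_j),\qquad \lambda_j=\frac{\sigma(-\theta^\top z_j)}Z,\qquad q=\sum_{j\in\mathcal V}\lambda_jz_j .$$

Thus $q$ lies in $Q=\operatorname{conv}\{z_j:j\in\mathcal V\}$. The *score* of example $i$ is $s_i=q^\top g_i$.

The validation set is *separable* if $\gamma=\max_{\|w\|\le1}\min_{j\in\mathcal V}w^\top z_j$ is positive. We then denote the maximizer by $w_V$. By duality, $\gamma w_V$ is the point of $Q$ of least norm.

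**The Algorithm:** Round $t$ of GLISTER-Online starts at $\theta_t$ and has learning rate $\eta_t$. It first selects a subset for the problem

$$\min_{S\subseteq\mathcal U,\ |S|\le k}L_V(\theta^S),\qquad \theta^S=\theta_t+\eta_t\sum_{i\in S}g_i(\theta_t). \tag{1}$$

It then runs $L$ epochs on $S$ to obtain $\theta_{t+1}$. Each epoch splits $S$ into arbitrary mini-batches $B$ and applies $\theta\leftarrow\theta+\eta_t\sum_{i\in B}g_i(\theta)$. We call $h_t=\eta_tkL$ the *length* of the round.

**Selection Rules:** We allow three solvers for (1):

1. Exact minimization.
2. Greedy selection with the true marginal gains.
3. Greedy selection with the Taylor gains $-\eta_tg_i(\theta_t)^\top\nabla L_V(\theta^{S'})$, where $S'$ is the current or any earlier partial set. This includes the $r$-greedy Taylor approximation for every $r$.

The greedy rules stop at size $k$, or earlier if no gain is positive. We also allow each solver to enforce $|S|=k$, provided that

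$$\text{for every }q\in Q,\text{ at least }k\text{ training examples satisfy }q^\top z_i\ge0. \tag{B}$$

In the standard noise model of Section 5, (B) holds for budgets up to nearly $n/2$.

## 3 The Limit of GLISTER-Online

Define the *mesh* of the training set by

$$\delta=\sup\{\angle(u,v):\ \text{no }i\in\mathcal U\text{ has }u^\top z_i<0<v^\top z_i\},$$

where $u,v$ range over unit vectors. If two classifiers are more than $\delta$ apart, each is right on some training example on which the other is wrong.

**Theorem 1.** *Let $\delta<\pi/2$, $h_t\to0$ and $\sum_th_t=\infty$, and let $\theta_0$ be arbitrary.*

*(a) If the validation set is separable, then*

$$\limsup_{t\to\infty}\angle(\theta_t,w_V)\le\delta .$$

*For each $\epsilon>0$, the bound $\delta+\epsilon$ holds for all sufficiently small constant lengths $h_t=h$. In this statement $\delta$ cannot be replaced by $c\delta$ for any $c<1$.*

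*(b) If $L_V$ has a unique minimizer, then $\theta_t$ converges to it.*

The proof is in Appendix B, and the idea is as follows. If a long vector $\theta$ has suboptimal validation margin, then $q$ makes a definite angle with it. Some training example is then misclassified by $\theta$ and correctly classified by $q$. That example has a large score, so $-\log L_V$ grows at a constant rate. Meanwhile, no selection rule can increase $\|\theta\|$ at a rate above $1/\|\theta\|$. The normalized validation margin must therefore improve.

### 3.1 Noisy Labels

Call the training distribution *$p$-noisy* if the law of $z$ is at least $2p$ times the uniform law on the unit sphere. This holds when $x$ is uniform on the sphere and $p\le\Pr(y=1\mid x)\le1-p$. The labels may be almost perfect, purely random, or mostly wrong. A nonuniform input density bounded away from zero only changes $p$. For $\zeta\in(0,1)$, put

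$$\Lambda=2(d+1)\log(2n+1)+\log(4/\zeta),\qquad \delta_n=\frac{32\pi\Lambda}{pn}.$$

**Theorem 2.** *Let $d\ge3$ and let the training set be an i.i.d. sample from a $p$-noisy distribution. With probability at least $1-\zeta$, we have $\delta\le\delta_n$, and the following holds for every separable validation set and every $\epsilon\in(0,1/2]$. Set*

$$R=\frac{\log(2m)+2600\sqrt d/p}{\gamma\epsilon^2},\qquad h=\frac{\gamma p}{7680\sqrt d\,R^2}.$$

*If $\delta_n\le1/R$, $\theta_0=0$ and $h_t=h$, then $\angle(\theta_T,w_V)\le2\epsilon$ for all $T\ge m/h^3$.*

The proof is in Appendix C. We have not optimized the number of rounds, which is polynomial and independent of $n$ and $k$. The convergence statements in Theorems 1 and 2 also hold for the full-batch form of the reweighting rule of Ren et al. (2018); see Appendix A.

## 4 Clean Labels and Nonlinear Models

Here we work in continuous time, which also accommodates an infinite training set. Let $\mathbb E$ denote expectation over the training distribution, empirical or not. Let $g$ be the negative loss gradient of an example, and let $\alpha\in(0,1]$ be the budget fraction. A *selection flow* is a locally absolutely continuous curve such that, for almost every $t\ge0$,

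$$\dot\theta=\mathbb E[\chi_tg],\qquad \chi_t\in\operatorname*{argmax}_{0\le\chi\le1,\ \mathbb E\chi\le\alpha}\ \mathbb E\big[-\chi\,g^\top\nabla L_V(\theta)\big].$$

The admissible velocities form an upper semicontinuous map with nonempty compact convex values, so solutions exist (Aubin and Cellina 1984). Our results hold for every solution.

### 4.1 Clean Labels

Clean data do not have a small mesh, because the true classifier makes no mistakes. The limit is still a maximum-margin solution, but over a shifted ball.

**Theorem 3.** *Let $d\ge3$, let $x$ be uniform on the unit sphere, and let $y=\operatorname{sign}(\beta^\top x)$ with $\|\beta\|=1$. Suppose that $\beta^\top z_j>0$ for all $j\in\mathcal V$. For every $\alpha$, every selection flow started at $0$ converges in direction to*

$$w^*=\operatorname*{argmax}_{\|w-\beta\|\le1}\ \min_{j\in\mathcal V}w^\top z_j .$$

*The maximizer is unique and equals $\beta+q^*/\|q^*\|$ for some $q^*\in Q$.*

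The limit thus bisects the angle between the truth and a combination of validation examples. The proof, in Appendix D, replaces $\|\theta\|$ by $\|\theta\|^2/(2\beta^\top\theta)$ and uses the reflection that exchanges $\beta$ and $q/\|q\|$.

### 4.2 Homogeneous Networks

Let $f_\theta(x)$ be continuously differentiable in $\theta$, with $f_{c\theta}=c^Df_\theta$ for all $c>0$ and some $D\ge1$. Bias-free squared-ReLU networks are an example. Replace $\theta^\top z$ by $yf_\theta(x)$ in the losses and in $\lambda$. For a unit vector $u$ and a probability vector $\lambda$, define

$$K_{u,\lambda}(x)=\sum_{j\in\mathcal V}\lambda_jy_j\,\nabla f_u(x_j)^\top\nabla f_u(x),$$

where gradients are taken in the parameters. This tangent-kernel classifier is supported on the validation set.

**Theorem 4.** *Consider a selection flow on a finite training set, with $L_V(\theta(0))<\log2$. There is a set of times of density one along which every limit point $(u,\lambda)$ of $(\theta/\|\theta\|,\lambda(\theta))$ has the following property: no training example satisfies*

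$$yf_u(x)<0<yK_{u,\lambda}(x). \tag{2}$$

*Suppose also that $\mathcal V$ is fixed, that the training set is i.i.d. with $p\le\Pr(y=1\mid x)\le1-p$, and that the sets (2) form a class of VC dimension $\nu$. Then, with probability at least $1-\zeta$, every such limit point satisfies*

$$\Pr_x\big(f_u(x)K_{u,\lambda}(x)<0\big)\le\frac{4\big(\nu\log(2n+1)+\log(4/\zeta)\big)}{pn}.$$

For ordinary gradient flow, the optimality conditions of Lyu and Li (2020) express the limit as a tangent-kernel classifier on *training* examples. Theorem 4, proved in Appendix E, gives agreement in sign with one on *validation* examples. It does not assert margin optimality.

## 5 Consequences for Robust Learning

Let $x$ be uniform on the sphere, with $d\ge3$ and true label $\operatorname{sign}(\beta^\top x)$. The validation set consists of $m<d$ clean i.i.d. examples. Training labels are flipped independently with probability $p<1/2$. Test error is measured on true labels.

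**Corollary 5.** *The limits and their expected test errors are as follows.*

| Training labels | Method | Limit direction | Expected test error |
|---|---|---|---|
| $p>0$ | Logistic regression on a random subset, $k\to\infty$ | $\beta$ | $0$ |
| $p>0$ | GLISTER-Online as in Theorem 1, $t\to\infty$ and then $n\to\infty$ | $w_V$ | at least $\frac12(1-\sqrt{m/d})$ |
| $p=0$ | Selection flow, infinite training set | $w^*$ | between $\frac14(1-\sqrt{m/d})$ and $\frac14$ |

*For $p>0$, condition (B) holds on the event of Theorem 2 whenever $k\le n/2-2\sqrt{n\Lambda}$.*

The proof is in Appendix F. The limit is discontinuous at $p=0$. Any positive noise rate supplies examples that agree with whichever classifier the validation gradient proposes, and the selection step finds them.

## 6 Conclusion

On a large noisy training set, GLISTER-Online for logistic regression reaches nearly the same limit as training directly on the validation set. Accuracy that is insensitive to label noise therefore need not indicate that the training labels were used well, and validation-only training is a necessary baseline.

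Our results concern small learning rates, binary labels and unregularized selection. They do not cover stochastic greedy selection, the regularized variants, or last-layer scoring with trainable hidden layers. They therefore make no claim about the deep-learning experiments of Killamsetty et al.

## Appendix A: Progress in One Round

Define $A(\theta)=\frac1n\sum_{i\in\mathcal U}(s_i)_+$.

**Lemma 6.** *A round of length $h\le1$ from $\theta$ to $\theta^+$ satisfies*

$$\|\theta^+-\theta\|\le h,\qquad \|\theta^+\|^2\le\|\theta\|^2+2h,$$

$$L_V(\theta^+)\le L_V(\theta)-Z(\theta)\,h\,(A(\theta)-6h).$$

*Proof.* A mini-batch step has norm at most $\eta|B|\le1$. Since $t\sigma(-t)\le1/2$ for all $t$, it increases the squared norm by at most $\eta|B|+\eta^2|B|^2\le2\eta|B|$. Summing over the round gives the first two claims.

Below, $Z,q,g_i,s_i$ are evaluated at $\theta$. The function $\log\sigma$ is 1-Lipschitz, and $e^r-1\le2r$ on $[0,1]$. Hence

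$$\|\nabla L_V(\theta')+Zq\|\le2Z\|\theta'-\theta\|\qquad\text{if }\|\theta'-\theta\|\le1. \tag{3}$$

All points $\theta^S$ lie within $h$ of $\theta$. Every true or Taylor gain of example $i$, divided by $\eta Z$, is therefore within $2h$ of $s_i$.

Order the scores as $s_{(1)}\ge s_{(2)}\ge\cdots$. We claim that the selected set satisfies

$$\sum_{i\in S}s_i\ \ge\ \sum_{l\le k}(s_{(l)})_+-4hk\ \ge\ k(A-4h). \tag{4}$$

The second inequality holds because the average of the $k$ largest of $n$ numbers is at least their overall average.

For the first, note that an example of score at least $s_{(l)}$ is available at the $l$-th greedy step. The chosen example thus has score at least $s_{(l)}-4h$. Its score is also at least $-2h$, because its gain is positive. If the algorithm stops instead, all remaining scores are at most $2h$. This proves (4) for the greedy rules. When $|S|=k$ is enforced, (B) gives $s_{(k)}\ge0$, and the bound $s_{(l)}-4h$ suffices.

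For exact minimization, telescoping shows that $(L_V(\theta)-L_V(\theta^S))/(\eta Z)$ is within $2hk$ of $\sum_{i\in S}s_i$ for every feasible $S$. This again gives (4).

Each $g_i$ is $\frac14$-Lipschitz, so $\Delta=\theta^+-\theta$ is within $h^2/4$ of $\eta L\sum_{i\in S}g_i$. By (4), $q^\top\Delta\ge h(A-4h)-h^2/4$. Integrating (3) gives $L_V(\theta^+)-L_V(\theta)\le-Zq^\top\Delta+Zh^2$, which proves the last claim. ∎

The convergence proofs use the algorithm only through Lemma 6. The lemma also holds for the update $\theta^+=\theta+h\sum_iw_ig_i$ with $w_i=(s_i)_+/\sum_l(s_l)_+$ (and no step if $A=0$), because $\sum_iw_is_i\ge A$ by Cauchy–Schwarz. This is the rule of Ren et al. (2018).

For $\phi\in(0,\pi]$, define the nondecreasing function

$$\omega(\phi)=\inf_{\substack{\|u\|=\|v\|=1\\ \angle(u,v)\ge\phi}}\ \frac1n\sum_{i\in\mathcal U}(v^\top z_i)_+\,\mathbf 1\{u^\top z_i\le0\}.$$

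If $\phi>\delta$, then $\omega(\phi)>0$. Indeed, the average is at least $\frac1n\sum_i(v^\top z_i)_+(-u^\top z_i)_+$, which is continuous and positive on a compact set.

**Lemma 7.** *We have $A(\theta)\ge\|q\|\,\sigma(-\phi\|\theta\|)\,\omega(\phi)$. If $\theta,q\ne0$ and $\angle(\theta,q)\ge\phi$, then $A(\theta)\ge\|q\|\,\omega(\phi)/2$.*

*Proof.* Assume $q\neq0$ and take $v=q/\|q\|$. For the second claim, take $u=\theta/\|\theta\|$.

For the first, rotate $\theta/\|\theta\|$ away from $v$ by at most $\phi$ to obtain a unit vector $u$ with $\angle(u,v)\ge\phi$. If $\theta=0$, take $u=-v$. Then $u^\top z_i\le0$ implies $\theta^\top z_i\le\phi\|\theta\|$, and the claim follows. ∎

## Appendix B: Proof of Convergence (Theorem 1)

### B.1 A Finite-Time Bound

**Lemma 8.** *Let the validation set be separable, and let $0<\phi\le\psi<\pi/2$ with $\omega(\phi)>0$. Put $C=\log(2m)+3$ and $c=\gamma\cos\psi$. Choose*

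$$R\ge\max\Big\{\frac Cc,\ \frac{16}{\gamma\,\omega(\psi)}\Big\},\qquad b=\gamma\,\sigma(-\phi R)\,\omega(\phi),\qquad H=\frac{4L_V(\theta_0)}b .$$

*Suppose that $h_t\le b/12$ for all $t$. Then*

$$\cos\angle(\theta_T,w_V)\ge\cos\psi-\frac C{\gamma R}\qquad\text{whenever}\qquad\sum_{t<T}h_t\ge H+\frac8b\big(R+\|\theta_0\|+H\big).$$

*Proof.* Let $\Phi=-\log L_V$. From $\sigma(-t)=1-e^{-\ell(t)}$ we get

$$\tfrac12\min(1,L_V)\le \frac{L_V}{1+L_V}\le Z\le L_V .$$

In particular, $\Phi$ is 1-Lipschitz. From $\sigma(-t)\le e^{-t}$ we get $\theta^\top z_j\le-\log(\lambda_jZ)$. Averaging with the weights $\lambda_j$ and bounding their entropy by $\log m$ gives

$$\theta^\top q\le\log(m/Z)\le\log(2m)+\Phi_+ .$$

Since $\|q\|\ge\gamma$, the inequality $\theta^\top q\le c\|\theta\|$ forces $\angle(\theta,q)\ge\psi$ when $\theta\ne0$. Lemma 7 therefore yields

$$\|\theta\|\le R\ \Longrightarrow\ A\ge b, \tag{5}$$

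$$\log(2m)+\Phi_+\le c\|\theta\|\ \Longrightarrow\ A\ge\gamma\,\omega(\psi)/2\ge\max(b,\,8/R). \tag{6}$$

Whenever $A\ge b$, Lemma 6 gives

$$L_V(\theta^+)\le L_V(\theta)-\min(1,L_V(\theta))\,hA/4. \tag{7}$$

*Phase 1.* While $L_V>1$, we have $\Phi_+=0$. Since $cR\ge C$, either (5) or (6) applies, so each round lowers $L_V$ by at least $h_tb/4$. After total length at most $H$, we reach a point with $\Phi\ge0$ and norm at most $\|\theta_0\|+H$.

*Phase 2.* Put $\rho=\max(\|\theta\|,R)$ and

$$W=\Phi+\log(2m)+1-c\rho .$$

We claim that if $\Phi\ge0$ and $W<0$, then a round increases $\Phi$, and increases $W$ by at least $hb/8$.

- If $\|\theta\|\le R-1$, then $\rho$ does not change. By (5) and (7), $\Phi$ grows by at least $hb/4$.
- Otherwise $c\|\theta\|\ge c\rho-1>\Phi+\log(2m)$, so (6) applies. By (7), $\Phi$ grows by at least $hA/4$. By Lemma 6, $\rho^2$ grows by at most $2h$, so $\rho$ grows by at most $h/R\le hA/8$.

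This proves the claim. At the start of Phase 2 we have $W\ge-(R+\|\theta_0\|+H)$. Thus $W$ becomes nonnegative no later than round $T$.

From then on, $W\ge-1$ persists. Indeed, a round changes $W$ by at most $2h\le1$. Moreover, $W\ge-1$ implies $\Phi\ge c\rho-\log(2m)-2\ge1$, so the claim applies whenever $-1\le W<0$.

*Conclusion.* At round $T$ we have $L_V\le1$, so $e^{-\theta^\top z_j}=e^{\ell(\theta^\top z_j)}-1\le2e^{-\Phi}$ for every $j\in\mathcal V$. Hence $\theta\ne0$, and

$$\theta^\top z_j\ge\Phi-\log2\ge c\rho-C\ge(c-C/R)\|\theta\| .$$

Since $\gamma w_V\in Q$, the same lower bound holds for $\gamma\,\theta^\top w_V$. ∎

### B.2 The Separable Case

Take $\phi=\psi\in(\delta,\pi/2)$ in Lemma 8. The number $b$ does not depend on $\theta_0$, so we may start at any round after which $h_t\le b/12$. Taking $R$ large and $\psi$ close to $\delta$ proves both upper bounds in (a).

### B.3 Tightness

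Let $d=2$ and $k\ge3$. Place $2k$ training vectors $z_0,\dots,z_{2k-1}$ at the polar angles $i\pi/k$. The set $\{z:u^\top z<0<v^\top z\}$ is an open sector of angle $\angle(u,v)$, so $\delta=\pi/k$. Use one validation vector, at angle $\pi/2-\epsilon$ with $0<\epsilon<\delta/2$.

Exactly $z_0,\dots,z_{k-1}$ have positive gain, whatever $\theta$ is. With full batches, the algorithm is therefore gradient descent on these $k$ separable examples. For a small constant learning rate, it converges in direction to their maximum-margin classifier $w$ (Soudry et al. 2018).

The unit vector $u$ at angle $\pi/2-\delta+\epsilon$ separates these examples. Make $z_0$ so short that the margin of $u$ is attained at $z_0$. Then $w^\top z_0\ge u^\top z_0$, so $\angle(w,z_0)\le\pi/2-\delta+\epsilon$. Hence $\angle(w,w_V)\ge\delta-2\epsilon$.

### B.4 The Case of a Unique Minimizer

Let $L^*$ be the minimum and fix $\xi>0$. The sublevel sets of $L_V$ are bounded. By convexity, $\|q\|\ge\|\nabla L_V\|/m$ is therefore bounded away from zero on $E=\{L_V\ge L^*+\xi\}$.

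For large $\|\theta\|$ we have $\theta^\top\nabla L_V(\theta)\ge L_V(\theta)-L_V(0)>0$, so $\angle(\theta,q)\ge\pi/2$. The two parts of Lemma 7, with $\phi=\pi/2$, now give $A\ge a$ on $E$ for some $a>0$. Also $Z\ge1/2$ everywhere, because the validation set is not separable.

Once $h_t\le a/12$, each round started in $E$ lowers $L_V$ by at least $h_ta/4$. Any other round raises it by at most $mh_t$. Hence $\limsup_tL_V(\theta_t)\le L^*+\xi$. Since $\xi$ was arbitrary, (b) follows. ∎

## Appendix C: Proof for Noisy Labels (Theorem 2)

We use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1). Suppose that a class of sets cuts out at most $\mathcal S$ subsets of any $2n$ points. Then, with probability at least $1-\zeta$, every set $E$ in the class satisfies

$$P(E)-P_n(E)\le2\sqrt{P(E)\log(4\mathcal S/\zeta)/n}, \tag{8}$$

where $P_n$ is the empirical law. For intersections of two affine halfspaces, Sauer's lemma gives $\log(4\mathcal S/\zeta)\le\Lambda$. On the event (8), $P(E)\ge16\Lambda/n$ thus implies $P_n(E)\ge P(E)/2$.

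Let $\angle(u,v)\ge\phi\ge\delta_n$, and put $r=\phi/(4\pi\sqrt d)$. Under the uniform law, the set $\{u^\top z<0<v^\top z\}$ has mass at least $\phi/(2\pi)$. Also, $v^\top z$ has density at most $\sqrt d$, since $d\ge3$. Hence $E=\{u^\top z<0,\ v^\top z\ge r\}$ has uniform mass at least $\phi/(4\pi)$.

It follows that $P(E)\ge p\phi/(2\pi)\ge16\Lambda/n$, and so $P_n(E)\ge p\phi/(4\pi)$. This proves $\delta\le\delta_n$, together with

$$\omega(\phi)\ge\frac{p\phi^2}{160\sqrt d}\qquad(\delta_n\le\phi\le\pi).$$

Apply Lemma 8 with $\psi=\epsilon$ and $\phi=1/R$. The stated $R$ meets both of its requirements, and $b\ge12h$ because $\sigma(-1)>1/4$. Since $\theta_0=0$, we have $H\le m/(3h)$. The required number of rounds is therefore at most

$$\frac m{3h^2}+\frac{2R}{3h^2}+\frac{2m}{9h^3}\le\frac m{h^3}.$$

Finally, $\cos\epsilon-C/(\gamma R)\ge\cos\epsilon-\epsilon^2\ge\cos2\epsilon$ for $\epsilon\le1/2$. ∎

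## Appendix D: Proof for Clean Labels (Theorem 3)

### D.1 Two Potentials

Here $z$ is uniform on the hemisphere $\{\beta^\top z>0\}$. By the minimax theorem,

$$\Gamma:=\max_{\|w-\beta\|\le1}\ \min_{j\in\mathcal V}w^\top z_j=\min_{q\in Q}\big(\beta^\top q+\|q\|\big)>0 .$$

If $q^*$ attains the minimum, every optimal $w$ maximizes $w^\top q^*$ over the ball. Hence $w^*=\beta+q^*/\|q^*\|$ is the unique maximizer.

For $\kappa=\beta^\top\theta>0$, define

$$N(\theta)=\frac{\|\theta\|^2}{2\kappa},\qquad\text{so that}\qquad\nabla N(\theta)=\frac\theta\kappa-\frac{\|\theta\|^2}{2\kappa^2}\,\beta .$$

The function $N$ is convex and homogeneous of degree one. Direct calculation gives $\|\theta/N-\beta\|=1$.

Let $M=\ell^{-1}(L_V)$ be the smoothed margin. Then

$$M\le\min_{j\in\mathcal V}\theta^\top z_j\le\Gamma N,\qquad \nabla M=\frac Z{1-e^{-L_V}}\,q. \tag{9}$$

The last fraction is at least $1$, because $t\mapsto1-e^{-t}$ is subadditive on $[0,\infty)$. Along the flow, put $v=q/\|q\|$ and $a=v^\top\dot\theta\ge0$. We have $\beta^\top v>0$ and $\|q\|(1+\beta^\top v)\ge\Gamma$. Therefore

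$$\dot M\ge\frac{\Gamma a}{1+\beta^\top v}\ge\frac{\Gamma a}2 . \tag{10}$$

We will show that $\Gamma N$ grows asymptotically no faster than $M$.

### D.2 A Reflection Inequality

Let $G=\mathbb E[\sigma(-\theta^\top z)\,z\,\mathbf 1\{v^\top z>0\}]$. This is the velocity when every example of positive score is selected.

**Lemma 9.** *If $\beta^\top\theta>0$ and $(\beta+v)^\top\theta>0$, then $\nabla N(\theta)^\top G\le v^\top G/(1+\beta^\top v)$.*

*Proof.* For fixed $v$, we have $G=-\nabla F(\theta)$ for the convex function $F(\theta)=\mathbb E[\ell(\theta^\top z)\mathbf 1\{v^\top z>0\}]$. This function is invariant under every orthogonal map $O$ that fixes or exchanges $\beta$ and $v$. By convexity, $G^\top(\theta-O\theta)\le0$ for each such $O$.

Choose orthonormal $e_1,e_2$ with $e_1=(\beta+v)/\|\beta+v\|$ and $v-\beta\in\mathbb Re_2$. Write $\theta=\bar\theta+\theta_\perp$, where $\bar\theta=\theta_1e_1+\theta_2e_2$ is the projection onto their span, and put $G_l=e_l^\top G$. The reflection in $e_2$ and the negation of the orthogonal complement give

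$$\theta_2G_2\le0,\qquad\theta_\perp^\top G\le0 .$$

Also $\beta^\top G\ge0$ and $G_1\ge0$, directly from the definition of $G$. It follows that

$$\big(\nabla N(\theta)-\nabla N(\bar\theta)\big)^\top G=\frac{\theta_\perp^\top G}\kappa-\frac{\|\theta_\perp\|^2}{2\kappa^2}\,\beta^\top G\le0 .$$

Both $\nabla N(\bar\theta)$ and $\nabla N(e_1)$ lie in the span of $e_1,e_2$. We compare their two coordinates.

- Convexity and homogeneity give $\partial_1N(\bar\theta)\le N(e_1)=\partial_1N(e_1)$.
- Since $\theta_1>0$, we have $\nabla N(e_1)=\nabla N(\theta_1e_1)$. By monotonicity of $\nabla N$, the difference $\partial_2N(\bar\theta)-\partial_2N(e_1)$ is zero or has the sign of $\theta_2$. Its product with $G_2$ is thus nonpositive.

Hence $\nabla N(\bar\theta)^\top G\le\nabla N(e_1)^\top G$. Finally, $\nabla N(e_1)=\nabla N(\beta+v)=v/(1+\beta^\top v)$. ∎

### D.3 The Effect of the Budget

Abbreviate $\sigma=\sigma(-\theta^\top z)$. An optimal $\chi$ has a threshold $\tau\ge0$. Almost everywhere, it equals $1$ where $\sigma v^\top z>\tau$ and $0$ where $\sigma v^\top z<\tau$. If $\tau>0$, then $\mathbb E\chi=\alpha$. Comparison with $\alpha\mathbf 1\{v^\top z>0\}$ gives $a\ge\alpha\,v^\top G$.

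For any unit vector $w$, the variable $w^\top z$ has density at most $2\sqrt d$. If $0\le\xi\le1$ vanishes where $w^\top z<0$, it follows that

$$\mathbb E[\xi\,w^\top z]\ge\int_0^\infty\big(\mathbb E\xi-2\sqrt d\,r\big)_+\,dr=\frac{(\mathbb E\xi)^2}{4\sqrt d}. \tag{11}$$

Taking $\xi=\chi\sigma$ and $w=\beta$, and using $\mathbb E\xi\ge a$, we obtain $\dot\kappa\ge a^2/(4\sqrt d)$.

We need three lower bounds on $a$. The positive constants $c_1,c_2,c_3$ depend only on $d$ and $\alpha$.

**(i)** *Always $a\ge c_1(1+\|\theta\|)^{-d}$.* Choose a unit vector $z_0\perp\beta,v$ with $\theta^\top z_0\le0$. Let $r=1/(1+\|\theta\|)$, and consider the unit vectors $z$ within $r/2$ of $\sqrt{1-r^2}\,z_0+re_1$. Since $\beta^\top e_1=v^\top e_1\ge1/\sqrt2$, they satisfy $\beta^\top z\ge r/5$ and $v^\top z\ge r/5$. They also satisfy $\theta^\top z\le3/2$. This cap has mass of order $r^{d-1}$, which gives the bound.

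**(ii)** *If $(\beta+v)^\top\theta\le0$, then $a\ge c_2$.* The isometry $z\mapsto z'=2(e_1^\top z)e_1-z$ preserves the set $\{\beta^\top z>0,\ v^\top z>0\}$, which has mass at least $1/2$. On this set $\theta^\top z+\theta^\top z'\le0$, so $\sigma(-\theta^\top z)+\sigma(-\theta^\top z')\ge1$. Thus $\mathbb E[\sigma\mathbf 1\{v^\top z>0\}]\ge1/4$, and (11) bounds $v^\top G$ from below.

**(iii)** *If $\|\theta\|$ is sufficiently large and $\tau\ge\|\theta\|^{-2d-6}$, then $a\ge c_3$.* Every selected example has $\theta^\top z\le(2d+6)\log\|\theta\|$. Those with $\theta^\top z\ge0$ have mass $O(\log\|\theta\|/\|\theta\|)\le\alpha/2$. The others have $\sigma\ge1/2$. Hence $\mathbb E[\chi\sigma]\ge\alpha/4$, and (11) applies with $w=v$.

By (i), $\kappa(t)\ge\kappa(1)>0$ for $t\ge1$. We consider only such times from now on.

Suppose that $a$ is sufficiently small. By (i)–(iii), $\|\theta\|$ is large, Lemma 9 applies, and $\tau<\|\theta\|^{-2d-6}$. Splitting according to whether $v^\top z\ge\sqrt\tau$ gives

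$$\|G-\dot\theta\|\le\mathbb E\big[\sigma\mathbf 1\{0<\sigma v^\top z\le\tau\}\big]\le(1+2\sqrt d)\sqrt\tau=O(\|\theta\|^{-d-3}).$$

Since $\|\nabla N\|=O(\|\theta\|^2)$, Lemma 9 and (i) yield

$$\dot N\le\frac a{1+\beta^\top v}+O(\|\theta\|^{-d-1})\le\frac a{1+\beta^\top v}\big(1+O(1/\|\theta\|)\big).$$

By (10), for every $\epsilon>0$ there is therefore an $a_\epsilon>0$ such that

$$a<a_\epsilon\ \Longrightarrow\ \Gamma\dot N\le(1+\epsilon)\dot M .$$

### D.4 Convergence

At almost all times, $\dot N\le\theta^\top\dot\theta/\kappa\le1/\kappa$, because $\dot\kappa\ge0$. If $a\ge a_\epsilon$ and $\kappa\ge2/a_\epsilon$, then (10) again gives $\Gamma\dot N\le\dot M$.

At the remaining times, $a\ge a_\epsilon$ and $\kappa<2/a_\epsilon$. These times have finite total measure, since $\kappa$ is nondecreasing and $\dot\kappa\ge a_\epsilon^2/(4\sqrt d)$ on them. During them, $\dot N\le1/\kappa(1)$. Integrating, we obtain a constant $C_\epsilon$ with

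$$\Gamma N\le(1+\epsilon)M+C_\epsilon\qquad(t\ge1).$$

If the nondecreasing function $M$ were bounded, then $\|\theta\|\le2N$ would be bounded too. By (i) and (10), $M$ would then grow linearly, a contradiction. So $M\to\infty$, and $M/N\to\Gamma$ by (9).

The points $\theta/N$ lie in the ball $\|w-\beta\|\le1$, and their validation margins tend to $\Gamma$. They must converge to the unique maximizer $w^*$. ∎

## Appendix E: Proof for Homogeneous Networks (Theorem 4)

Let $M=\ell^{-1}(L_V)$, so that $M(0)>0$. Let $B$ be the maximum of $|f_u(x)|$ over unit vectors $u$ and all training and validation inputs. Define the continuous function

$$\Psi(u,\lambda)=\frac1n\sum_{i\in\mathcal U}\big(-y_if_u(x_i)\big)_+\big(y_iK_{u,\lambda}(x_i)\big)_+ .$$

With $u=\theta/\|\theta\|$ and $q=\sum_j\lambda_jy_j\nabla f_\theta(x_j)$, the scores are

$$s_i=q^\top g_i=\sigma(-y_if_\theta(x_i))\,\|\theta\|^{2D-2}\,y_iK_{u,\lambda}(x_i).$$

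The formula for $\nabla M$ in (9) is unchanged. Comparing $\chi$ with $\alpha\mathbf 1\{s_i>0\}$ gives

$$\dot M\ge\frac\alpha n\sum_i(s_i)_+\ge\frac\alpha{2B}\|\theta\|^{2D-2}\,\Psi .$$

We also have $M\le B\|\theta\|^D$. Thus $\theta$ stays away from $0$, and $\frac d{dt}M^{2/D}\ge cM\Psi$ for a constant $c>0$. Euler's identity and $t\sigma(-t)\le1/2$ give $\frac d{dt}\|\theta\|^2\le D$. Hence

$$c\int_0^TM\Psi\,dt\le M(T)^{2/D}\le B^{2/D}\big(\|\theta(0)\|^2+DT\big).$$

If $M$ is bounded, the first inequality shows that $\Psi$ is integrable. If $M\to\infty$, the two inequalities give $\int_0^T\Psi\,dt=o(T)$. In either case, the nonnegative function $\Psi$ has time average zero, so it tends to zero along a set of times of density one. At every limit point along this set we have $\Psi=0$, which is the first claim.

Let $E$ be the set (2) at such a limit point. Then $P_n(E)=0$, so (8) and Sauer's lemma give $P(E)\le4(\nu\log(2n+1)+\log(4/\zeta))/n$. Wherever $f_u(x)K_{u,\lambda}(x)<0$, one of the two labels places $(x,y)$ in $E$. That label has probability at least $p$. Thus $P(E)\ge p\Pr_x(f_uK_{u,\lambda}<0)$. ∎

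## Appendix F: Derivation of the Test Errors (Corollary 5)

**GLISTER:** The limits are given by Theorems 1–3. The test error of $w$ is $\angle(w,\beta)/\pi$. Let $\Pi$ be the projection onto the span of the validation inputs, so that $\mathbb E\|\Pi\beta\|^2=m/d$. Every nonzero $w$ in this span satisfies

$$\angle(w,\beta)\ge\arccos\|\Pi\beta\|\ge\tfrac\pi2\big(1-\|\Pi\beta\|\big).$$

This applies to $w_V$ and to $q^*$. Moreover, $\angle(w^*,\beta)=\frac12\angle(q^*,\beta)<\pi/4$. Jensen's inequality gives the last two rows of the table.

**Random Selection:** For $p>0$, the population logistic loss is strictly convex and coercive, and it is invariant under orthogonal maps fixing $\beta$. Its derivative at $0$ in direction $\beta$ is negative, because $p<1/2$. Its minimizer is therefore a positive multiple of $\beta$. By the law of large numbers and convexity, the empirical losses converge to it uniformly on compact sets, almost surely. Their minimizers converge as well.

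**The Budget Condition:** Each $q\in Q$ has test error $e<1/2$. Hence $P(q^\top z>0)=(1-p)(1-e)+pe\ge1/2$. By (8), at least $n/2-2\sqrt{n\Lambda}$ training examples satisfy $q^\top z_i>0$. ∎
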